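# Independent Replicas of Message Passing in Gaussian CDMA and the Ising Linear Perceptron: the Exponent Has the Order of the Free-Energy Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many runs of a detector are needed to get past the first-order line of Code Division Multiple Access (CDMA) with $K$ binary users, Gaussian spreading and Gaussian noise of positive variance. The same model describes learning in the Ising linear perceptron. A run, or replica, may be any algorithm that makes $o(K/\log K)$ adaptive products with the spreading matrix. Replicas do not exchange results, and the best one is chosen with knowledge of the message. Let $\Delta$ be the barrier of the replica-symmetric potential, in the regime with three steady states. We prove that, with high probability, none of $e^{c\Delta K}$ replicas reaches the mean-square error of the unstable state. Conversely, $e^{C\Delta K}$ randomly seeded runs of one algorithm include one that comes arbitrarily close to the error of the good state. The constants are not determined, but they are uniform on compact sets of load and noise, including neighbourhoods of the critical end point.

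## I. Introduction

Message passing is often the only practical route to Bayesian inference in a large, densely connected system. Near a first-order transition it can come to rest in a poor state although a much better one exists. A natural remedy is to run many copies of the algorithm. By analogy with nucleation, the number of copies should be governed by the free-energy barrier between the two states. Here we prove this, up to a constant factor in the exponent, for one model and a broad class of algorithms.

In a CDMA system, $K$ users send uniform independent bits $b_k=\pm1$, and the receiver observes $N$ chips

$$y_\mu=\frac1{\sqrt N}\sum_{k=1}^Ks_{\mu k}b_k+\sigma w_\mu,\qquad\text{that is,}\qquad y=Ab+\sigma w. \tag{1}$$

We take the $s_{\mu k}$ and $w_\mu$ to be independent standard Gaussians and $\sigma>0$ to be known, and let $K\to\infty$ with $K/N\to\beta$. If the rows of $A$ are read as examples and $b$ as the weights of a teacher, Eq. (1) is the Ising linear perceptron [2].

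The optimal error in this model was predicted by Tanaka [3] and proved in [4, 5]. Kabashima [6] derived a message passing detector, whose large-system dynamics is now rigorously understood [7, 8]. Neirotti and Saad [1] applied message passing to an ensemble of replicated systems, aiming at problems with a fragmented solution space. They found a first-order line in the steady state, ending at a continuous transition point near $\sigma^2=0.15$, $\beta^{-1}=0.68$. Their symmetric ansatz reduces the ensemble to a single iteration, which still stops at this line. Algorithms that keep distinct copies were studied later, for example in [9, 10].

Existing lower bounds do not say how many copies are needed. A first-order method with a fixed number of steps cannot improve on Bayesian message passing [11]. For spiked matrices there are limits on adaptive matrix–vector queries [12] and on polynomials of sublinear degree [13]. In sparse principal component analysis, free-energy wells bound the running time of local Markov chains [14], and matching algorithms guess part of the support [15]. Guessing bits, as in the Maxwell decoder [16], also works in CDMA, with an exponent linear in the distance from the first-order line.

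Our main result is a lower bound on the number of non-communicating replicas, each limited to $o(K/\log K)$ matrix–vector products. Its exponent is a constant multiple of the barrier, uniformly up to the critical end point. A seeded algorithm shows that this order cannot be improved.

The proofs use Gaussian conditioning [7, 8] and Gordon's inequality [17]; Gaussian comparison has been applied to the mean-field free energy of linear models in [18]. Replacing part of the matrix by a scalar channel is reminiscent of Guerra's interpolation [19]. The seeded algorithm is related to incremental message passing [20].

## II. Message passing

### A. Steady states

For the scalar channel $h=Eb+\sqrt E Z$, with $Z$ standard Gaussian, define

$$\mathcal M(E)=\mathbb E(1-\tanh^2h),\qquad \chi(E)=\mathbb E(1-\tanh^2h)^2,\qquad I(E)=E-\mathbb E\log\cosh(E+\sqrt EZ).$$

Here $\mathcal M$ is the minimum mean-square error and $I$ is the mutual information. They satisfy $I'=\mathcal M/2$ and $\mathcal M'=-\chi$ [21].

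Message passing iterates the signal-to-noise ratio $E\mapsto F(E)=[\sigma^2+\beta\mathcal M(E)]^{-1}$, starting from $E=0$. Put

$$e(E)=\frac{E^{-1}-\sigma^2}{\beta},\qquad D(E)=\mathcal M(E)-e(E).$$

The steady states are the zeros of $D$. They are also the stationary points of the replica-symmetric potential

$$\Phi(E)=I(E)-\tfrac12Ee(E)-\tfrac1{2\beta}\log E,\qquad \Phi'=D/2 .$$

We study the regime with three distinct steady states $E_-<E_u<E_+$. Message passing converges to $E_-$, and $E_u$ is unstable. When $\Phi(E_+)<\Phi(E_-)$, the optimal mean-square error is $\mathcal M(E_+)$ [4, 5]. Write

$$\Delta=\Phi(E_u)-\Phi(E_-),\qquad \varepsilon=E_u-E_-,\qquad \gamma=E_+-E_- .$$

Fix a compact set $\mathcal C\subset\{\beta>0,\ \sigma>0\}$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $\mathcal C$.

**Lemma 1.** *At every point of $\mathcal C$ with three steady states, and for $(\sigma^2+\beta)^{-1}\le E\le\sigma^{-2}$,*

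$$D(E)=\omega(E)\,(E-E_-)(E-E_u)(E-E_+),\qquad c\le\omega\le C. \tag{2}$$

*In particular $\Delta\asymp\gamma\varepsilon^3$.*

*Proof.* We have $\beta E^2D'=1-\beta E^2\chi$. Symmetrising the Gaussian density gives $\chi(E)=e^{-E/2}\,\mathbb E\cosh^{-3}(\sqrt E|Z|)$. The function $\log\cosh(e^s)$ is convex, and $\log|Z|$ has a log-concave density. Since marginals of log-concave functions are log-concave [22], the last expectation is log-concave in $\log E$. Hence $\log(E^2\chi)$ has a strictly negative second derivative in $\log E$.

It follows that $D'$ has at most two zeros and $D$ at most three, counted with multiplicity. Now $\omega$ is the third divided difference of $D$ at $E,E_-,E_u,E_+$. It is continuous even when these points merge, and a zero of $\omega$ would give $D$ a fourth zero. Compactness bounds $|\omega|$ from both sides. The sign follows from $D<0$ at the left end of the interval. Integrating (2) gives the estimate of $\Delta$. ∎

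### B. Replicated systems

A *replica* is an algorithm that receives $y$, requests at most $T$ products $Av$ or $A^{\mathsf T}u$, and returns an estimate $\hat b\in\mathbb R^K$. It may choose its requests adaptively, use randomness independent of $(A,b,w)$, and compute without limit between requests. Different replicas may run different algorithms and share randomness, but they do not see each other's answers. A coupled group that makes $T$ products in total counts as one replica.

**Theorem.** *There are constants $c,C>0$, depending only on $\mathcal C$, such that the following holds for model (1) at every $(\beta,\sigma)\in\mathcal C$ with three distinct steady states.*

*(a) Take at most $e^{c\Delta K}$ replicas, with a common bound $T=o(K/\log K)$. With probability tending to one, every one of them has $|b-\hat b|^2/K>\mathcal M(E_u)$.*

*(b) For every $\eta>0$ there is a randomised replica with $T$ independent of $K$ and the following property. With probability tending to one, at least one of $\lceil e^{C\Delta K}\rceil$ independent runs has $|b-\hat b|^2/K\le\mathcal M(E_+)+\eta$.*

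Part (a) also covers a single replica that receives $c\Delta K$ nats of advice, depending arbitrarily on $(A,b,w)$.

## III. Lower bound

The idea is to bound the probability of reaching an estimate by the exponential of minus its mean-field free energy. That bound needs an estimate which is at rest, in the sense that further queries no longer improve it. A successful replica need not pass through such a state. We create one by withdrawing rows of $A$ as the replica crosses the barrier.

Put $R=c_0\gamma\varepsilon^3\le1$, where $c_0$ will be chosen small. We construct an event $\mathcal G$, of probability tending to one, that does not depend on the replica. Call an event *rare* if its intersection with $\mathcal G$ has probability at most $e^{-RK+o(K)}$, uniformly over replicas. We show that success, meaning $|b-\hat b|^2/K\le\mathcal M(E_u)$, is rare for each deterministic replica. Part (a) then follows by conditioning on the replicas' randomness and taking a union bound over $e^{RK/2}$ of them.

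A small parameter $\eta$ is chosen last. The symbol $o_\eta$ denotes an error that vanishes as $K\to\infty$ and then $\eta\to0$, at fixed $(\beta,\sigma)$. We write $\approx$ for equality up to $o_\eta$. We include $\|A\|\le C$ and $|w|\le C\sqrt K$ in $\mathcal G$.

### A. Blocks and queries

For a large constant $M$ and $j\ge0$, set

$$x_j=2^{j-1}\varepsilon,\qquad \delta_j=\min(1,M\gamma x_j),\qquad n_j=\delta_j-\delta_{j-1},\qquad \delta_{-1}=0 .$$

Divide the rows into finitely many blocks $(A_j,y_j,w_j)$, with block $j$ holding a fraction $n_j$. Let $\delta(x)=\delta_j$ for $x_j<x\le x_{j+1}$, and $\delta(x)=0$ for $x\le x_0$. Define

$$\bar S(x)=E_-+\int_0^x(1-\delta(x'))\,dx',\qquad \Gamma(x)=\mathcal M(\bar S(x))-e(E_-+x).$$

**Lemma 2.** *One can choose $M$, depending only on $\mathcal C$, so that $\Gamma(x)\ge c\gamma x^2$ for $0\le x\le\sigma^{-2}-E_-$.*

*Proof.* Since $\chi$ is bounded below, $\Gamma(x)\ge D(E_-+x)+c\int_0^x\delta$. For $x\le3\varepsilon/4$, Eq. (2) gives the claim.

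Let $\bar x$ be the first $x_j$ with $\delta_j=1$. For $3\varepsilon/4<x\le\bar x$, Eq. (2) gives $D\ge-C\gamma x^2$, while $\int_0^x\delta\ge M\gamma x^2/9$. Choose $M$ so that this term dominates.

Beyond $\bar x$, the function $\bar S$ is constant and $\Gamma$ increases. Since $\bar x\ge1/(M\gamma)\ge c$ and $x$ is bounded, the claim persists with a smaller constant. ∎

Blocks are either *active* or *frozen*, and only active blocks are queried. A *right query* is a unit vector $v$, orthogonal to the span $V$ of earlier right queries, and is sent to all active blocks. A *left query* to block $j$ is a unit vector $u$ orthogonal to the span $U_j$ of its earlier left queries. The new information is $P_{U_j}^\perp A_jv$ or $P_V^\perp A_j^{\mathsf T}u$. Any product with $A$ or $A^{\mathsf T}$ can be recovered from such queries. Requests that already lie in the relevant span are skipped.

At any moment put

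$$\varphi=P_V^\perp b,\qquad E=\frac1{\sigma^2+|\varphi|^2/N},\qquad r_j=P_{U_j}^\perp(y_j-A_jP_Vb),\qquad \varrho_j=\frac{Er_j}{\sqrt N}.$$

We call $E$ the *level*. Thus $|\varphi|^2/K=e(E)+o(1)$.

**Lemma 3.** *Condition on $b$ and on everything revealed so far.*

*(i) For a left query $u$, put $\lambda=\langle\varrho_j,u\rangle$. With an auxiliary standard Gaussian vector $g'$, the completed answer*

$$o=\sqrt NP_V^\perp A_j^{\mathsf T}u+P_V(\lambda b+g')$$

*has law $\mathcal N(\lambda b,\ \mathrm{Id}-E\varphi\varphi^{\mathsf T}/N)$. The vector $\varrho_j$ becomes $\varrho_j-\lambda u$. Also $\langle w_j,u\rangle$ is Gaussian with mean $\sigma\sqrt N\lambda$ and variance at most one.*

*(ii) For a right query $v$, put $a=\langle b,v\rangle$ and let $E'$ be the new level. The answer $\sqrt NP_{U_j}^\perp A_jv$ has law $\mathcal N(a\varrho_j,\ (E/E')P_{U_j}^\perp)$. The vector $\varrho_j$ gains $\sqrt{(E'-E)/N}\,g$, where $g\sim\mathcal N(0,P_{U_j}^\perp)$.*

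*(iii) Consider consecutive answers of block $j$, scaled by $\sqrt N$ and without auxiliary parts. The product of their densities relative to standard Gaussians is $\exp(\Lambda_j^{\rm before}-\Lambda_j^{\rm after}+O(\dim U_j))$, where*

$$\Lambda_j=\frac{|P_{U_j}(y_j-A_jb)|^2}{2\sigma^2}+\frac{E|r_j|^2}2-\frac{n_jN}2\log E .$$

*Proof.* The unrevealed matrix $B=P_{U_j}^\perp A_jP_V^\perp$ and the vector $P_{U_j}^\perp w_j$ keep their Gaussian laws, conditioned on $B\varphi+\sigma P_{U_j}^\perp w_j=r_j$. Gaussian regression gives (i) and (ii).

Given only $b$ and the revealed entries, with the queries held fixed, $y_j$ is Gaussian. Its variance is $\sigma^2$ on $U_j$ and $1/E$ on the complement. Its negative log-density is $\Lambda_j+O(\dim U_j)$ plus a constant. Bayes' rule gives (iii). ∎

### B. Bringing a replica to rest

The following experiment is used only in the proof, and may use $b$. A hat denotes rounding towards zero to a multiple of $K^{-5}$. Rounding errors are negligible in all estimates below.

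*Preparation.* Perform $T_0=T_0(\eta)$ rounds. In each round, make a left query along $r_j$ in every block, computing $r_j$ from the rounded numbers $\hat a$. Then make a right query along $\tanh H$, where $H=\sum\hat\lambda o$ is summed over all left queries so far. This phase, including its auxiliary vectors, is the same for all replicas.

*Replica.* Simulate the replica, and finally make a right query along its output. From now on, freeze block $j$ just before any right query that would raise the level above $E_-+x_j$. After the first query that causes freezing, abandon the replica and begin relaxation. A successful replica always causes freezing, because its output would raise the level to at least $E_u-o(1)$.

*Relaxation.* Let $\mathcal W$ be the span of $V$ and of all left answers. Repeat these steps.

1. Minimise $\sum_k(\log2\cosh h_k-h_kb_k)+\eta^2|h|^2/2$ over $h\in\mathcal W$. Round the coordinates of $h$ in an orthonormal basis built from the queries and the answers without their auxiliary parts. Put $m=\tanh h$.
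2. Make a right query along $m$. Then make a left query along $y_j-A_jm$ in every active block.
3. Stop if $|P_{\mathcal W}(b-m)|\le4\eta\sqrt K$ for the enlarged $\mathcal W$.

The objective lies between $0$ and $K\log2$ at its minimum, so $\eta^2|h|\le2\eta\sqrt K$. If we do not stop, its gradient on the enlarged space has norm at least $2\eta\sqrt K$. Its Hessian is at most $2$, so the next minimum is lower by at least $\eta^2K-o(1)$. Relaxation therefore ends after $O(\eta^{-2})$ rounds. At the end,

$$m\in V,\qquad y_j-A_jm\in U_j\ \ (j\text{ active}),\qquad |P_{\mathcal W}(b-m)|\le4\eta\sqrt K,\qquad \langle h,b-m\rangle\ge-o(1). \tag{3}$$

The last inequality is the stationarity condition in step 1, paired with $h$.

The *record* consists of $y$ and the answers. The *label* consists of all rounded numbers and all decisions to freeze, skip or stop. For a fixed label, every query is a function of the preceding record.

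Call a run *regular* if the above bounds on $A,w$ hold and every auxiliary vector has norm at most $K/2$. On $\mathcal G$, irregular runs have probability at most $e^{-cK^2}$. Regular runs have $K^{O(T+1)}=e^{o(K)}$ possible labels.

For a fixed label, to *idealise* a left answer is to draw it from $\mathcal N(\hat\lambda b,\mathrm{Id})$. To idealise a right answer is to use the law in Lemma 3(ii) with every $a$ replaced by $\hat a$. That law does not depend on $b$.

**Lemma 4.** *For each label $\ell$, idealise any chosen set of answers, obtaining a law $P_\ell$. Let $\mathcal E_\ell$ be an event determined by $b$, the record, and the full matrices and noises of blocks with no idealised answers. The probability that the run is regular and that $\mathcal E_\ell$ occurs for its actual label is at most $e^{o(K)}\max_\ell P_\ell(\mathcal E_\ell)$.*

*Proof.* The covariance in Lemma 3(i) differs from the identity in one eigenvalue, $\sigma^2E\in[c,1]$. Its density is therefore at most $C$ times the density with identity covariance. In a regular run all answers have norm at most $K$, so rounding changes each log-density by $o(1)$. Each true density is thus at most $C$ times the idealised one. Multiply these bounds and sum over labels. ∎

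Let $t_j=\sum\lambda^2$, summed over the left queries of block $j$.

**Lemma 5.** *For large enough $T_0$, with probability tending to one, preparation ends with*

$$E\approx E_-,\qquad t_j\approx n_jE_-,\qquad |\varrho_j|\approx0,\qquad \frac{|P_{U_j}w_j|^2}N\approx\sigma^2n_jE_-,$$

$$\frac1K\sum_k\log(1+b_k\tanh H_k)\approx I(E_-).$$

*In each block, the vector $\sum\hat\lambda(o-\hat\lambda b)$ has norm $O(\sqrt K)$ and scalar product $o(K)$ with $b$.*

*Proof.* The relation $t_j+|\varrho_j|^2=n_jE+o(1)$ holds initially. By Lemma 3 and the law of large numbers, both kinds of query preserve it. After the left queries of a round, $\varrho_j=o(1)$, so $t=\sum_jt_j=E+o(1)$.

Now idealise every answer. Then $H$ is a Gaussian channel with signal-to-noise ratio $\sum\hat\lambda^2$. Given the record, the bits are independent with means $m=\tanh H$. To any fixed tolerance, and except with exponentially small probability, we have $|b-m|^2/K=\mathcal M(t)$ and $\langle b-m,v\rangle/\sqrt K=0$ for every right query up to and including the next one. The last two claims of the lemma follow in the same way, with $t$ in place of $E_-$. Lemma 4 transfers these facts to the real experiment.

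After the next right query $m\in V$, so $|P_Vb-m|=o(\sqrt K)$ and the level is $F(t)+o(1)$. The levels therefore follow the iteration of $F$ towards $E_-$. The claim about $w_j$ follows from Lemma 3(i). ∎

We add these properties to $\mathcal G$. Queries made after preparation are called *late*.

### C. Three estimates

**Lemma 6.** *Outside a rare event, for all $j$ and $x\ge0$, the late left queries of block $j$ made at levels at most $E_-+x$ satisfy*

$$\sum\lambda^2\le\big(\sqrt{n_j}+\sqrt{2\beta R}\big)^2\min(x,x_j)+o_\eta .$$

*Proof.* Let $g_1,g_2,\dots$ be the vectors in Lemma 3(ii) for the late right queries of this block. Any fixed combination $X$ of them, with a unit coefficient vector, satisfies $\mathbb Ee^{\langle z,X\rangle}\le e^{|z|^2/2}$ for all $z$. Integrating over Gaussian $z$ shows that $|X|^2$ obeys the Chernoff bound of a chi-square variable. Hence $|X|\le\sqrt{n_jN}+\sqrt{2RK}$ except with probability $e^{-RK}$. A net with $e^{o(K)}$ points extends this, up to a factor $1+o(1)$, to all unit coefficient vectors.

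By Lemma 3, $\varrho_j+\sum_{\rm late}\lambda u$ equals its value after preparation plus $N^{-1/2}\sum\sqrt{E'-E}\,g$. Its norm is at least $(\sum_{\rm late}\lambda^2)^{1/2}$, by orthogonality. Use Lemma 5 and the fact that block $j$ is never queried above level $E_-+x_j$. ∎

Consider a run that reaches relaxation. Write its final level as $E_*=E_-+x_*$, so that $x_*>\varepsilon/2$. Put $e_*=e(E_*)$ and $e_-=e(E_-)$. The frozen fraction is $\delta=\delta(x_*)\le M\gamma x_*$. Denote the rows still active by $(A_{\rm a},y_{\rm a},w_{\rm a})$.

Index by $i$ the late left queries to blocks that end up frozen. Let $E_i$ be the level at query $i$. Let $p_i=\sum\hat av$ be the rounded projection $P_Vb$ at that time, and let $m^0$ be this vector at the end of preparation. Put

$$g_i=o_i-\hat\lambda_ib,\qquad \tau=\sum_i\hat\lambda_i^2,\qquad G=\sum_i\hat\lambda_ig_i .$$

Let $t^0\approx\delta E_-$ and $G^0$ be the corresponding sums over the preparation of these blocks. By Lemma 6 we may assume $\tau\le C$. Finally, define

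$$\mathcal K(m)=\tfrac12\sum_k\big[(1+m_k)\log(1+m_k)+(1-m_k)\log(1-m_k)\big].$$

**Lemma 7.** *Outside a rare event,*

$$\begin{aligned}R+o_\eta\ \ge\ &\frac1K\Big[\mathcal K(m)+\frac{|y_{\rm a}-A_{\rm a}m|^2}{2\sigma^2}-\langle G,b\rangle+\sum_i\hat\lambda_i\langle g_i,p_i\rangle\Big]-I(E_-)\\&-\frac12\sum_i\lambda_i^2e(E_i)-\frac{1-\delta}{2\beta}\Big(\sigma^2E_-+\log\frac{E_*}{E_-}\Big).\end{aligned} \tag{4}$$

*Proof.* Fix a label. Idealise the whole preparation and the late answers of the blocks that end up frozen. Omit the late auxiliary vectors of the other blocks, which affect nothing.

Compare this law with the following alternative. The preparation record has the same marginal law. Late answers of the surviving blocks are standard Gaussian. For the frozen blocks, right answers are idealised and $o_i\sim\mathcal N(\hat\lambda_ip_i,\mathrm{Id})$. At the very end, the bits are drawn independently with means $m$.

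The density ratio $\mathcal L$ of the alternative to the first law has expectation at most one. Markov's inequality and Lemma 4 show that $\mathcal L>e^{RK}$ is rare. By Lemma 3(iii), with $H$ taken at the end of preparation,

$$\log\mathcal L=\sum_k\log\frac{1+b_km_k}{1+b_k\tanh H_k}+\sum_{j\ \rm active}\big(\Lambda_j^{\rm end}-\Lambda_j^{\rm prep}\big)-\sum_i\Big(\frac{\hat\lambda_i^2}2|b-p_i|^2+\hat\lambda_i\langle g_i,b-p_i\rangle\Big)+o(K).$$

By (3), $\sum_k\log(1+b_km_k)=\mathcal K(m)+\langle h,b-m\rangle\ge\mathcal K(m)-o(1)$.

For an active block, let $u\in U_j$ be the unit vector along $y_j-A_jm$. Since $A_j^{\mathsf T}u\in\mathcal W$,

$$|P_{U_j}(y_j-A_jb)|\ge|y_j-A_jm|-\langle A_j^{\mathsf T}u,b-m\rangle\ge|y_j-A_jm|-C\eta\sqrt K .$$

This bounds $\Lambda_j^{\rm end}$ from below. Lemma 5 evaluates the term containing $H$, and gives $\Lambda_j^{\rm prep}/N\approx n_j(\sigma^2E_--\log E_-)/2$. Substitution gives (4). ∎

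Equation (3) implies $|m-P_Vb|\le4\eta\sqrt K$. Thus $m$ belongs to the set $\mathcal S\subset[-1,1]^K$ defined, with a fixed tolerance $o_\eta$, by

$$\frac{|b-m|^2}K\approx e_*,\qquad \frac{\langle b,b-m\rangle}K\approx e_*,\qquad \frac{|m-m^0|^2}K\le e_--e_*+o_\eta .$$

Define

$$\Psi(G)=\min_{m\in\mathcal S}\Big\{\mathcal K(m)+\frac{|y_{\rm a}-A_{\rm a}m|^2}{2\sigma^2}-\langle G^0,m\rangle-\langle G,m-m^0\rangle\Big\},$$

and put $S=(1-\delta)E_*+t^0+\tau$.

**Lemma 8.** *After one further restriction of $\mathcal G$, outside a rare event $|G|\le C\sqrt K$ and*

$$\frac{\Psi(G)}K\ge \psi-\sqrt{2R\tau(e_--e_*)}-o_\eta, \tag{5}$$

*where*

$$\psi=\frac{1-\delta}\beta\Big(1-\frac{\sigma^2E_*}2\Big)+I(S)-Se_*+\frac12\big(\mathcal M(S)-e_*\big)^2 .$$

*Proof.* We use Gordon's inequality in the following form [17]. Let $X$ be a standard Gaussian matrix, let $g,g''$ be independent standard Gaussian vectors, and let $f$ be continuous. Over compact sets,

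$$P\Big(\min_v\max_u\,[u^{\mathsf T}Xv+f(u,v)]<z\Big)\le2P\Big(\min_v\max_u\,[\,|v|\langle g'',u\rangle+|u|\langle g,v\rangle+f(u,v)]\le z\Big).$$

First fix $\delta,e_*,\tau$, and replace $G$ by an independent $\tilde G\sim\mathcal N(0,\tau\,\mathrm{Id})$. Idealise the preparation of the frozen blocks. Then $G^0\sim\mathcal N(0,t^0\,\mathrm{Id})$ is independent of $(b,A_{\rm a},w_{\rm a})$. In this step, all estimates fail with probability exponentially small in $K$, at a rate depending on $\eta$.

Drop the third constraint of $\mathcal S$ and the negligible term $\langle\tilde G,m^0\rangle$. Use $|r|^2/2\sigma^2\ge\langle u,r\rangle-\sigma^2|u|^2/2$ on the sphere $|u|^2=(1-\delta)NE_*$. Apply Gordon's inequality with $X=(\sqrt NA_{\rm a},w_{\rm a})$ and $v=((b-m)/\sqrt N,\sigma)$, for which $|v|^2\approx1/E_*$. Up to $Ko_\eta$, the comparison problem is

$$(1-\delta)N\Big(1-\frac{\sigma^2E_*}2\Big)+\min_m\{\mathcal K(m)-\langle Z,m\rangle\},$$

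where $Z\sim\mathcal N(0,S\,\mathrm{Id})$ is independent of $b$.

Put $h'=Sb+Z$. Since the Hessian of $\mathcal K$ is at least the identity,

$$\mathcal K(m)-\langle Z,m\rangle\ge S\langle b,m\rangle-\sum_k\log\cosh h'_k+\frac12|m-\tanh h'|^2 .$$

We have $\langle b,m\rangle/K\approx1-e_*$ and $\langle b,\tanh h'\rangle/K\approx1-\mathcal M(S)$. The law of large numbers and Cauchy–Schwarz therefore give $\Psi(\tilde G)/K\ge\psi-o_\eta$.

Round $e_*$ to a multiple of $\eta$. There are then only polynomially many possible triples $(\delta,e_*,\tau)$. By Markov's inequality and Lemma 4, with probability tending to one the instance and its preparation satisfy

$$P_{\tilde G}\{\Psi(\tilde G)/K\ge\psi-o_\eta\}\ge\tfrac12$$

for all of them. This property does not involve the replica, and we add it to $\mathcal G$.

Now idealise all answers of the frozen blocks. The actual $G$ is then $\mathcal N(0,\tau\,\mathrm{Id})$, independently of everything that defines $\Psi$. The function $\Psi$ is Lipschitz with constant $\sqrt{K(e_--e_*+o_\eta)}$. Gaussian concentration gives (5) and the bound on $|G|$, except with probability $2e^{-RK}$. Lemma 4 completes the proof. ∎

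### D. Comparison with the barrier

Let $Y=\sum_i\hat\lambda_i\langle g_i,p_i-m^0\rangle$. At query $i$ the vector $p_i-m^0$ lies in $V$, so only late auxiliary Gaussians contribute to $Y$. These affect neither the queries nor the label. Conditionally on everything else, $Y$ has mean $o(1)$ and variance at most $4\tau K$. We may therefore require $|Y|\le\eta K$, at the cost of a factor two in the probability of success.

Suppose that a successful run satisfies this condition and Lemmas 6–8. The vector $(t^0+\tau)b+G^0+G$ lies in $\mathcal W$ and has norm $O(\sqrt K)$. Pairing it with $b-m$ and using (3) gives

$$-\frac{\langle G,b\rangle}K\approx(t^0+\tau)e_*-\frac{\langle G^0+G,m\rangle}K .$$

The first term on the right of (4) is thus at least $\Psi(G)/K+(t^0+\tau)e_*-o_\eta$. Insert (5) and use $\beta E_*e_*=1-\sigma^2E_*$. The result is

$$\begin{aligned}R+\sqrt{2R\tau(e_--e_*)}+o_\eta\ \ge\ &I(S)-I(E_-)-\frac{1-\delta}2\int_{E_-}^{E_*}e(E)\,dE\\&-\frac12\sum_i\lambda_i^2e(E_i)+\frac12\big(\mathcal M(S)-e_*\big)^2 .\end{aligned} \tag{6}$$

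For $0\le x\le x_*$ define

$$S(x)=E_-+(1-\delta)x+\sum_{i:\,E_i\le E_-+x}\lambda_i^2,\qquad S(0^-)=E_-,$$

so that $S(x_*)\approx S$. Put $\zeta=R+\sqrt{R\gamma x_*^3}$. The frozen blocks have $n_j\le M\gamma x_*$ and $\sum x_j\le2x_*$. Lemma 6 therefore yields

$$S(x)\le\bar S(x)+C\zeta+o_\eta,\qquad \tau\le M\gamma x_*^2+C\zeta+o_\eta .$$

Since $e_--e_*\le Cx_*$, the left side of (6) is at most $C\zeta+o_\eta$.

Because $I'=\mathcal M/2$ is decreasing, the right side of (6) without its last term is at least

$$\frac12\int_{[0,x_*]}\big[\mathcal M(S(x))-e(E_-+x)\big]\,dS(x)-o_\eta .$$

Now $\mathcal M$ is 1-Lipschitz, $\Gamma\ge0$ and $dS\ge(1-\delta)\,dx$. Hence

$$C\zeta+o_\eta\ge\frac{1-\delta}2\int_0^{x_*}\Gamma(x)\,dx+\frac12\Gamma(x_*)^2 .$$

If $\delta\le1/2$, the first term is at least $c\gamma x_*^3$ by Lemma 2. Otherwise $\gamma x_*\ge1/(2M)$, and the second term is at least $c\gamma x_*^3$.

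On the other hand, $x_*>\varepsilon/2$ gives $\zeta\le(8c_0+\sqrt{8c_0})\gamma x_*^3$. Choose $c_0$ small, depending only on $\mathcal C$, and then choose $\eta$ small. This is a contradiction, so success is rare. Lemma 1 now gives part (a). ∎

## IV. Upper bound

Each run first reaches the poor state. It then passes a Gaussian seed through about $1/\varepsilon$ linearised steps and treats the result as side information. A small shift of the seed adds coherently over these steps. We show that a shift of squared length $O(\Delta K)$ carries the run over the barrier.

### A. Large-system dynamics

A *program* is a fixed finite sequence of products with $A$ or $A^{\mathsf T}$ and of coordinatewise continuous maps of at most linear growth.

To describe its limit, take two probability spaces. The space $\Omega$ carries a bit $b$, a standard Gaussian seed $\xi$, and a further standard Gaussian sequence, all independent. The space $\Omega'$ carries $w$ and an independent standard Gaussian sequence. Choose linear isometries $W:L^2(\Omega')\to L^2(\Omega)$ and $W':L^2(\Omega)\to L^2(\Omega')$ onto the closed spans of these sequences. Set

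$$\mathsf A=\sqrt\beta\,W'+\beta W^*,\qquad \mathsf A^{\mathsf T}=W+\beta^{-1/2}W'^* .$$

For limit variables, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$. The next lemma is the usual state evolution argument [7, 8] in operator form.

**Lemma 9.** *For a program with inputs $b,\xi,w$, the joint empirical laws of its vectors in $\mathbb R^K$, and of those in $\mathbb R^N$, converge in probability in quadratic Wasserstein distance. The limits are obtained by running the program with $\mathsf A$ and $\mathsf A^{\mathsf T}$.*

*Proof.* We use induction. The allowed coordinatewise maps preserve this convergence. For a product $Af$, subtract a fixed combination of earlier queries so that the limit of $f$ is orthogonal to their limits. If this limit is zero, the product is negligible because $\|A\|\le C$, and we discard it.

Otherwise, let $u_i$ be an orthonormal basis for the limits of earlier left queries. By Gaussian conditioning, the part of $Af$ outside their span converges to an independent Gaussian of variance $\beta\|f\|^2$. This is $\sqrt\beta\,W'f$. The part inside converges to $\beta\sum_i\langle\mathsf A^{\mathsf T}u_i,f\rangle u_i$. This equals $\beta W^*f$, since $W'^*u_i$ lies in the span of earlier right queries. The argument for $A^{\mathsf T}$ is the same. ∎

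Call a variable *computable* from given inputs if it is an $L^2$ limit of program outputs. All program operations are continuous in $L^2$, so they preserve computability.

**Lemma 10.** *Suppose $v$ is computable from $(b,w)$ and $m$ is computable from $(y,\xi+v)$. For every $\eta>0$ there is a program, with inputs $y$ and a standard Gaussian seed, having the following property. With probability tending to one, among $\lceil\exp[K(\|v\|^2/2+\eta)]\rceil$ independent seeds some seed gives mean-square error at most $\|b-m\|^2+\eta$.*

*Proof.* Approximate $m$ by a program, and then approximate $v$ by a program with finite-size output $\tilde v$. By Lemma 9, with probability tending to one the instance has two properties. First, $|\tilde v|^2\le K(\|v\|^2+\eta)$. Second, the good seeds have measure at least $3/4$ under $\mathcal N(\tilde v,\mathrm{Id})$. A change of measure shows that their standard Gaussian measure is at least $\frac12\exp(-|\tilde v|^2/2-O(\sqrt K))$. The claim follows by independence. ∎

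Call $(h,\omega)$ a *state of level $E$* if $h=Eb+W\omega$ and $\|\omega\|^2=E$. For $m=\tanh h$, Gaussian integration by parts gives $W^*m=\mathcal M(E)\omega$. Consequently

$$z:=y-\mathsf Am+\beta\mathcal M(E)\omega=\sigma w+\sqrt\beta\,W'(b-m),\qquad m+\mathsf A^{\mathsf T}z=b+Wz .$$

Since $\|z\|^2=1/F(E)$, the pair $F(E)\,(b+Wz,z)$ is a state of level $F(E)$. This is one step of message passing.

Start from $(0,0)$ and denote the successive residuals by $z_k$. By induction, $\langle z_j,z_k\rangle=\|z_k\|^2$ for $j\le k$. Indeed, this identity for the earlier residuals makes the latest field a sufficient statistic for $b$ among all fields so far. That in turn gives the identity for the next residual.

The residuals therefore converge in $L^2$. From now on write $E=E_-$, and let $h,m,z$ denote the limits, which are computable from $y$. With $\phi=b-m$,

$$h=E(b+Wz),\qquad z=\sigma w+\sqrt\beta\,W'\phi,\qquad \|z\|^2=1/E .$$

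### B. Amplifying a seed

Let $P$ be the projection orthogonal to $z$, and put $J=-PW'$. Direct substitution gives

$$\begin{aligned}\langle Jf,Jf'\rangle&=\langle f,f'\rangle-\beta E\langle f,\phi\rangle\langle f',\phi\rangle,\\ -\beta^{-1/2}P\mathsf Af&=Jf-\sqrt\beta\,PW^*f,\\ \mathsf A^{\mathsf T}Jf+\beta^{-1/2}f&=WJf+\sqrt\beta\,E\langle f,\phi\rangle\phi .\end{aligned} \tag{7}$$

For $u\perp z$, the Gaussian $Wu$ is independent of $(b,h,\xi)$. Hence $PW^*(k\,Wu)=\mathbb E[k]\,u$ for bounded functions $k$ of $(b,h)$. Also, $PW^*$ annihilates functions of $(b,h,\xi)$.

Set

$$\kappa=\frac{1-m^2}{\sqrt{\chi(E)}},\qquad \Theta f=\kappa\,WJf,\qquad v_j=\Theta^j\phi .$$

Then $\kappa\le C$, $\mathbb E\kappa^2=1$ and $\langle\kappa\phi,\phi\rangle=\sqrt{\chi(E)}$. By (7), each $v_j$ is computable from $(b,w)$.

Let $\mathcal X_0$ be the square-integrable functions of $(b,h)$, and let $\mathcal Y_0=\xi\mathcal X_0$. Define $\mathcal X_{n+1}$ as the closed span of the variables $k(b,h)WJf$, with $k$ bounded and $f\in\mathcal X_n$. Define $\mathcal Y_{n+1}$ in the same way. Since $\phi\in\mathcal X_0$, induction using the first line of (7) shows that all these spaces are mutually orthogonal. So are their images under $J$. The operator $\Theta$ is a contraction that raises the index by one. Both $J$ and $\Theta$ preserve norms on each $\mathcal Y_n$.

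For an integer $L\ge1$ and $\mu>0$, take the shifted seed $p_0=\xi+v$, where $v=\mu\sum_{j=1}^Lv_j$. Orthogonality gives $\|v\|^2\le\mu^2L$. Starting from $u_{-1}=0$, compute for $0\le k<L$

$$u_k=-\beta^{-1/2}P\mathsf A(\kappa p_k)+\sqrt\beta\,\mathbb E[\kappa]\,u_{k-1},\qquad p_{k+1}=\mathsf A^{\mathsf T}u_k+\beta^{-1/2}\kappa p_k .$$

These steps use only $y$ and $p_0$.

Put $\rho_k=\mu\sum_{j=0}^{L-k-1}v_j$. Using (7), the identity $PW^*(\kappa v_j)=Jv_{j-1}$ for $j\ge1$, and $1-\beta E\|\phi\|^2=\sigma^2E$, induction gives

$$u_k=J(\kappa p_k-\sqrt\beta\,\rho_k),\qquad p_{k+1}=Wu_k+q_{k+1},\qquad q_k=\alpha_k\phi+\mu\sum_{j=1}^{L-k}v_j .$$

Here

$$\alpha_0=0,\qquad \alpha_{k+1}=\theta\alpha_k+\mu\sigma^2E,\qquad \theta^2=\beta E^2\chi(E).$$

By (2), $0<1-\theta^2=\beta E^2D'(E_-)\le C\varepsilon$. If $L\varepsilon$ is small enough, it follows that $\alpha:=\alpha_L\asymp\mu L$.

We have now computed $u:=u_{L-1}$ and $p_L=Wu+\alpha\phi$. Unrolling the recursion gives $u=Jf_{\mathcal Y}+Jf_{\mathcal X}$, where

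$$f_{\mathcal Y}=\Theta^{L-1}(\kappa\xi)\in\mathcal Y_{L-1},\qquad f_{\mathcal X}=\sum_{k=0}^{L-1}\Theta^{L-1-k}(\kappa q_k-\sqrt\beta\,\rho_k).$$

The vector $f_{\mathcal X}$ has components only in $\mathcal X_0,\dots,\mathcal X_{2L-1}$. Each component contains at most one term of norm $C\alpha$ and at most $L$ terms of norm $C\mu$. Therefore

$$\|Jf_{\mathcal Y}\|=1,\qquad \|Jf_{\mathcal X}\|^2\le C\alpha^2L,\qquad \|v\|^2\le C\alpha^2/L . \tag{8}$$

### C. Crossing the barrier

We construct states $(h_k,Ez+\nu_k)$ with

$$\nu_k\perp z,\qquad t_k=\|\nu_k\|^2,\qquad h_k=h+t_kb+W\nu_k,$$

starting from $\nu_0=0$. Put $d_k=\tanh h_k-m$. Since $h_k$ is sufficient for $b$ given $(h,h_k)$,

$$\|d_k\|^2=\langle d_k,\phi\rangle=\mathcal M(E)-\mathcal M(E+t_k).$$

Also $PW^*d_k=\mathcal M(E+t_k)\nu_k$. By (7) we can compute

$$a_k=\frac{\sqrt\beta\,E\,Jd_k}{1-\beta E\|d_k\|^2}\qquad\text{and}\qquad Wa_k+f_k\phi,\qquad\text{where}\quad f_k=\|a_k\|^2=F(E+t_k)-E .$$

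Add $\alpha$ times the pair $(u,p_L)$ and rescale. Since $m$ is known, this produces the next state, with

$$\nu_{k+1}=\frac{f_k+\alpha^2}{\|a_k+\alpha u\|^2}(a_k+\alpha u),\qquad t_{k+1}=\frac{(f_k+\alpha^2)^2}{\|a_k+\alpha u\|^2}.$$

We claim that $a_k\perp Jf_{\mathcal Y}$. Suppose $\nu_k\perp J\mathcal Y_n$ for all $n\le L-2$, as is true for $k=0$. Then $\xi$, and each $WJf$ with $f$ in one of these spaces, is centred and independent of $(b,h,h_k)$. Thus $d_k\perp\mathcal Y_n$ and $a_k\perp J\mathcal Y_n$ for all $n\le L-1$. Since $u\perp J\mathcal Y_n$ for $n\le L-2$, the supposition passes to $\nu_{k+1}$. This proves the claim, and also shows that $\|a_k+\alpha u\|\ge\alpha$.

Using (8) and $t_{k+1}\ge2(f_k+\alpha^2)-\|a_k+\alpha u\|^2$, we obtain

$$t_{k+1}\ge f_k+\alpha^2\Big(1-C\alpha^2L-C\sqrt{Lf_k}\Big).$$

While $t_k\le\varepsilon$, Eq. (2) gives $t_k-C_1\gamma\varepsilon^2\le f_k\le\varepsilon$, with $C_1$ depending only on $\mathcal C$. Choose

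$$\alpha^2=4C_1\gamma\varepsilon^2,\qquad L=\lfloor c_1/\varepsilon\rfloor,$$

where $c_1$ is a small constant, and assume for now that $\varepsilon\le c_1$. The bracket is then at least $1/2$. Hence $t_{k+1}\ge t_k+C_1\gamma\varepsilon^2$, and after finitely many steps the level exceeds $E_u$.

Ordinary message passing from this state has levels tending to $E_+$. By (8), the shift of the seed satisfies $\|v\|^2\le C\gamma\varepsilon^3\le C\Delta$. Lemma 10 gives part (b).

If $\varepsilon>c_1$, then $\Delta\ge c$. In that case $\lceil e^K\rceil$ uniformly random sign vectors include $b$ with probability tending to one. This completes the proof of the theorem. ∎

## V. Critical behaviour

The theorem gives two scaling laws for the exponent $K^{-1}\log n$, where $n$ is the number of replicas needed.

*Near the first-order line.* Fix $\sigma$, and let $E_-$ and $E_u$ merge at the load $\beta_s$ while $E_+$ stays apart. The zero of $D$ there is exactly double, and $\partial_\beta D>0$. Thus $\varepsilon\asymp(\beta-\beta_s)^{1/2}$, and as $\beta\downarrow\beta_s$ the exponent is of order

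$$(\beta-\beta_s)^{3/2},$$

with constants that now depend on $\sigma$. For comparison, guessing a fixed fraction of the bits only reduces the load in proportion. That strategy has an exponent of order $\beta-\beta_s$.

In this regime the receiver can select a replica itself, at a small loss. Put $s=\beta-\beta_s$ and set aside a fraction $s$ of the chips. The remaining system has parameters $(\beta,\sigma^2)/(1-s)$. Its barrier is still $O(s^{3/2})$, and its good state moves by $O(s)$. Clip all outputs to $[-1,1]^K$. By the chi-square bound and a union bound, the reserved chips estimate every replica's error to within $O(s^{1/4})$. Choosing the best gives a detector with running time $\exp[O(s^{3/2})K]$ and, with high probability, mean-square error at most $\mathcal M(E_+)+O(s^{1/4})$.

*Near the end point.* All three states merge at $\beta_c=1/\max_E E^2\chi(E)$. Approach this point along the line $\Phi(E_-)=\Phi(E_+)$. Equation (2) then forces $\varepsilon\asymp\gamma-\varepsilon$. It also shows that the maximum of $-\beta E^2D'$, which equals $\beta/\beta_c-1$, is of order $\gamma^2$. The exponent is therefore of order

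$$\gamma^4\asymp(\beta-\beta_c)^2 .$$

## VI. Conclusions

For Gaussian CDMA and the Ising linear perceptron, the unstable branch of the replica-symmetric solution has an algorithmic meaning. Its height above the poor state fixes, up to constants, the exponential rate at which non-communicating replicas are needed to leave that state.

The lower bound concerns algorithms that see the spreading matrix through $o(K/\log K)$ products per replica or coupled group. It does not cover exponentially many replicas that exchange their results. We have not treated binary spreading chips or the noiseless channel. It also remains open whether the ratio of the optimal exponent to $\Delta$ tends to one at the critical end point.
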